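# THE SECOND-ORDER MINIMAX RISK FOR A MEAN VECTOR ON A COMPACT SUBSET OF $\mathbb R^d$ UNDER SYMMETRIC CONVEX LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean of an unknown distribution on a fixed compact subset of $\mathbb R^d$ is estimated from $n$ i.i.d. observations. For every loss $L(\sqrt n(\hat\mu-\mu))$ with $L$ even, convex and of polynomial growth, the minimax risk is shown to be $A-Bn^{-1/2}+o(n^{-1/2})$, and $B$ is identified. The loss need not be smooth, and the least favourable distributions need not be unique or nondegenerate. In finite dimensions this extends Dykstra's squared error theorem, to second order, to all norms. For a multinomial with a fixed number $k\ge2$ of cells, the minimax $\ell_1$ risk is $\sqrt{2(k-1)/(\pi n)}-k/(\sqrt{2\pi}\,n)+o(1/n)$. A short supplement shows that under squared error Dykstra's exact result persists when the observations are subject to monotone feedback.

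**Keywords and phrases**

Second-order minimaxity; convex loss; credibility; exponential tilting; total variation; stochastic approximation.

## 1. INTRODUCTION

Continuing the work of Bühlmann (1976) on linear credibility rules, Dykstra (1990) found an estimator of a mean vector that is minimax when nothing is known about the distribution except a compact set that carries it.

In detail, let $X_1,\dots,X_n$ be i.i.d. in a compact subset $\mathcal X$ of an $L^2$ space. Let $P_0$ maximize $E_P\|X-\mu_P\|^2$, with maximum $c_0$. Dykstra showed that $\|x-\mu_{P_0}\|^2\le c_0$ on $\mathcal X$, and that

$$\frac{n\bar X+\sqrt n\,\mu_{P_0}}{n+\sqrt n}\tag{1.1}$$

is minimax among all estimators for the loss $\|\hat\mu-\mu\|^2$. The minimax risk is

$$\frac{c_0}{(1+\sqrt n)^2}=\frac1n\Big(c_0-\frac{2c_0}{\sqrt n}+O(n^{-1})\Big).\tag{1.2}$$

The sample mean already attains the first term, so the benefit of the credibility formula appears in the second.

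The argument depends on the loss being quadratic, as do the related exact results of Hodges and Lehmann (1950), Trybuła (1958) and Wilczyński (1985). For other losses, local asymptotic minimax theory (Hájek, 1972) gives only the first term. Even for the multinomial under $\ell_1$ loss, the sharpest result we know is $\sqrt{2(k-1)/(\pi n)}+O(n^{-3/4})$, due to Kamath, Orlitsky, Pichapati and Suresh (2015); see also Han, Jiao and Weissman (2015). That remainder is too large to distinguish the minimax rule from the sample mean.

Second-order minimax theory for regular parametric families goes back to Levit (1980, 1985) and Bickel (1981). Sudijono, Dobriban and Tchetgen Tchetgen (2026) recently applied it to randomized experiments under squared error. The present problem has further difficulties: the parameter is an arbitrary distribution, the worst distributions may form a continuum and have singular covariances, and the loss may have corners.

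We determine the second term for every compact $\mathcal X\subset\mathbb R^d$ and every even convex loss of polynomial growth (Theorem 2.1). It is attained by moving $\bar X$ in a direction determined by the sample skewness, and rules of the form $\gamma\bar X+\delta$ can fail to attain it. Unlike (1.2), this result is asymptotic and finite-dimensional. We also record an exact strengthening of (1.2) in Dykstra's own setting, in which the i.i.d. assumption is relaxed (Theorem 2.2).

## 2. RESULTS

Let $\mathcal X\subset\mathbb R^d$ be compact with at least two points. Let $\mathcal P$ be the weakly compact set of distributions on $\mathcal X$, and write $\mu_P,\Sigma_P$ for the mean and covariance. A prime denotes transpose, $\Sigma^+$ is the Moore–Penrose inverse, and $|\cdot|$ is the Euclidean or operator norm.

Let $L:\mathbb R^d\to[0,\infty)$ be even and convex, with $L(x)\le C(1+|x|)^r$. Convexity then gives

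$$|L(x)-L(y)|\le C(1+|x|+|y|)^r|x-y|.\tag{2.1}$$

We study

$$R_n=\inf_{\hat\mu}\sup_{P\in\mathcal P}E_PL\big(\sqrt n(\hat\mu-\mu_P)\big),$$

where $\hat\mu$ ranges over all measurable functions of an i.i.d. sample of size $n$. If $L$ is a power of a norm, the factor $\sqrt n$ merely rescales the risk.

Let $Z$ be standard normal in $\mathbb R^d$. For a matrix $S\ge0$ put $L_S(x)=EL(x+S^{1/2}Z)$ and $F(S)=L_S(0)$. Both are continuous in $S$, and nondecreasing in $S$ by Jensen's inequality. Define

$$V(P)=F(\Sigma_P),\qquad A=\max_{\mathcal P}V,\qquad \mathcal M=\{P:V(P)=A\}.$$

Let $P_\theta$ be the tilted distribution, $dP_\theta\propto e^{\theta'x}dP$. With $\Sigma=\Sigma_P$ and $G=\Sigma^{1/2}Z$, define the following functions of $P$:

$$g=\nabla_\theta V(P_\theta)\big|_{0},\qquad H=-\nabla^2_\theta V(P_\theta)\big|_{0},$$

$$Q=\tfrac12E[L(G)(GG'-\Sigma)],\qquad W=\Sigma^+Q\Sigma^+ .$$

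Let $\mathcal E$ be the range of $\Sigma$ and $\Pi$ the orthogonal projection onto it. Differentiation of the normal density shows that $F$ is smooth on the positive definite operators on $\mathcal E$, with gradient $W$ at $\Sigma$. Hence $g$ and $H$ exist, and $W\ge0$. Since $P_\theta=P_{\Pi\theta}$, we have $H=\Pi H\Pi$. On $\mathcal M$ we have $g=0$ and $H\ge0$, and we set

$$B(P)=\sqrt2\,\operatorname{tr}\big(H^{1/2}WH^{1/2}\big)^{1/2},\qquad B=\inf_{P\in\mathcal M}B(P).\tag{2.2}$$

We begin with the lower bound. Its main point is that the skewness of the posterior cannot be exploited under an even convex loss.

**Lemma 2.1.** For every $P\in\mathcal M$, $\ \liminf_n\sqrt n(R_n-A)\ge-B(P)$.

**Proof.** Translate so that $\mu_P=0$; then $P$ is carried by $\mathcal E$. If $\mathcal E=\{0\}$, then $A=L(0)=\min L$ and the claim is trivial. Otherwise, regard all matrices as operators on $\mathcal E$. Write $\lambda=\log n$, and let $\tilde O$ denote a bound up to a power of $\lambda$.

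For $\theta\in\mathcal E$ let $\psi(\theta)=\log E_Pe^{\theta'X}$. Its gradient $\mu_\theta$ and Hessian $\Sigma_\theta$ are the mean and covariance of $P_\theta$. Fix $J>0$, and give $\theta$ the centred normal prior with covariance $n^{-1/2}J^{-1}$. The posterior density is proportional to $e^{-n\Lambda}$, where

$$\Lambda(\theta)=\psi(\theta)-\theta'\bar X+\tfrac12n^{-1/2}\theta'J\theta .$$

This function is convex, and its Hessian is uniformly positive on the unit ball. Let $\hat\theta$ be its minimizer.

By normal tail bounds and Hoeffding's inequality, $|\theta|\le n^{-1/4}\lambda$ and $|\bar X-\mu_\theta|\le n^{-1/2}\lambda$ outside an event of probability $O(n^{-2})$. These bounds give $\nabla\Lambda(\theta)=O(n^{-1/2}\lambda)$, and hence $\hat\theta-\theta=O(n^{-1/2}\lambda)$. Thus the event $\Omega=\{|\hat\theta|\le2n^{-1/4}\lambda\}$, which depends only on the data, has probability $1-O(n^{-2})$, and

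$$E[\hat\theta'H\hat\theta;\Omega]=n^{-1/2}\operatorname{tr}(HJ^{-1})+\tilde O(n^{-3/4}).\tag{2.3}$$

Fix data in $\Omega$; the following estimates are uniform over such data. Put $S=\Sigma_{\hat\theta}+n^{-1/2}J$ and $z=\sqrt nS^{1/2}(\theta-\hat\theta)$. For $|z|\le2\lambda$,

$$n\{\Lambda(\theta)-\Lambda(\hat\theta)\}=\tfrac12|z|^2-n^{-1/2}c(z)+\tilde O(n^{-1}),$$

where $c$ is a homogeneous cubic with bounded coefficients. By convexity, the left side is at least $\lambda|z|/8$ when $|z|\ge\lambda/2$. That region therefore has posterior probability $O(n^{-2})$.

The polynomial vector field $v=\frac13\nabla(c+\operatorname{div}\nabla c)$ is even, and Euler's identity gives $w'v(w)-\operatorname{div}v(w)=c(w)$. Substitute

$$z=w+n^{-1/2}v(w),\qquad |w|\le\lambda .$$

For large $n$ this map is injective and its image contains $\{|z|\le\lambda/2\}$. The terms of order $n^{-1/2}$ in the exponent and the Jacobian cancel. So $w$ has posterior density $\phi(w)(1+\tilde O(n^{-1}))$ on $|w|\le\lambda$, where $\phi$ is the standard normal density on $\mathcal E$.

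Write $\theta(w)$ for the corresponding parameter. For any action $a\in\mathbb R^d$, put $y(w)=\sqrt n(\mu_{\theta(w)}-a)$. Taylor's formula and the evenness of $v$ give

$$\tfrac12\{y(w)-y(-w)\}=\Sigma_{\hat\theta}S^{-1/2}w+\tilde O(n^{-1}),$$

and the left side does not involve $a$. Since $L$ is even and convex,

$$\tfrac12\{L(y(w))+L(y(-w))\}\ge L\big(\tfrac12\{y(w)-y(-w)\}\big).$$

By (2.1) and $L\ge0$, the posterior risk of every action is therefore at least $F(\Sigma_{\hat\theta}S^{-1}\Sigma_{\hat\theta})-\tilde O(n^{-1})$. As $\Sigma_{\hat\theta}S^{-1}\Sigma_{\hat\theta}=\Sigma_{\hat\theta}-n^{-1/2}J+O(n^{-1})$, this bound equals

$$A-\tfrac12\hat\theta'H\hat\theta-n^{-1/2}\operatorname{tr}(WJ)+\tilde O(n^{-3/4}).$$

Integrating over $\Omega$ and using (2.3), we obtain

$$\liminf_n\sqrt n(R_n-A)\ge-\tfrac12\operatorname{tr}(HJ^{-1})-\operatorname{tr}(WJ).$$

Finally, put $H^\eta=H+\eta I$ and $M=(H^\eta)^{1/2}(W+\eta I)(H^\eta)^{1/2}$. For $J=2^{-1/2}(H^\eta)^{1/2}M^{-1/2}(H^\eta)^{1/2}$, the right side is at least $-\sqrt2\operatorname{tr}M^{1/2}$. Let $\eta\downarrow0$. □

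The upper bound must hold uniformly, including near singular covariances, where $F$ need not be differentiable. In proving it we assume that the affine hull of $\mathcal X$ is $\mathbb R^d$. This is achieved by translating and restricting $L$ to a subspace, which changes neither $A$ nor $B$. Constants below do not depend on $P$ or $n$.

We need two facts about normal integrals. Write $\|f\|_s=(E|f(Z)|^s)^{1/s}$.

**Lemma 2.2.** (a) For positive definite $S$ in a bounded set, and $j\ge1$,

$$|\partial_{x_1}\cdots\partial_{x_j}L_S(z)|\le C_j(1+|z|)^r\,|x_1|\prod_{i=2}^j|S^{-1/2}x_i|.\tag{2.4}$$

(b) Let $\Phi(K,b)=Ef(K^{1/2}Z+b)$. On a fixed neighbourhood of $(I,0)$, the derivatives of $\Phi$ of order $j$ are bounded by $C_j\|f\|_{16/15}$. If $f$ is even and $M=\frac12E[f(Z)(ZZ'-I)]$, then

$$\Phi(K,b)=Ef(Z)+\operatorname{tr}\{M(K-I)\}+b'Mb+O\big(\|f\|_{16/15}(|K-I|^2+|b|^4)\big).\tag{2.5}$$

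**Proof.** For (a), put the first derivative on $L$, using (2.1), and the others on the normal density.

For (b), write $\Phi$ as the expectation of $f(Z)$ times the likelihood ratio of $\mathcal N(b,K)$ to $\mathcal N(0,I)$. Near $(I,0)$, each derivative of this ratio is bounded in $\|\cdot\|_{16}$, so Hölder's inequality applies. At $(I,0)$ the gradient in $K$ is $M$ and the Hessian in $b$ is $2M$. If $f$ is even, then $\Phi$ is even in $b$, and (2.5) follows. □

For $0\le t\le1$, let $V_t,A_t,g_t,H_t,Q_t$ be the earlier quantities with $L_{tI}$ in place of $L$. For $t>0$ put $\Gamma_t=\nabla F(\Sigma+tI)=\frac12\nabla^2L_{\Sigma+tI}(0)$ and $D_t=\Gamma_t\Sigma$. Put also $D_0=W\Sigma$ and $T=HW\Sigma$.

When $f=L_{tI}(\Sigma^{1/2}\,\cdot)$, the matrix in (2.5) satisfies

$$\Sigma^{1/2}M\Sigma^{1/2}=Q_t,\qquad\text{and}\qquad M=\Sigma^{1/2}\Gamma_t\Sigma^{1/2}\ \text{ if }t>0.\tag{2.6}$$

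In particular, $\Sigma D_t=Q_t$ for all $t\ge0$.

**Lemma 2.3.**

(a) On a fixed ball about $0$, the first three derivatives of $\theta\mapsto V_t(P_\theta)$ are bounded uniformly in $(t,P)$. The functions $V_t,g_t,H_t,Q_t$ are jointly continuous on $[0,1]\times\mathcal P$.

(b) $D_t$ is uniformly bounded, and $H_s(P)D_t(P)\to T(P_*)$ as $(s,t,P)\to(0,0,P_*)$. In particular, $T$ is continuous.

(c) For $t\le s$, $\ |g_s-g_t|\le C(V_s-V_t)^{7/8}$.

(d) $A\le A_t\le A+Ct$.

**Proof.** (a) Let $Y=(\Sigma^+)^{1/2}(X-\mu_P)$, so that $E_P|Y|^2\le d$. Then $\Sigma_{P_\theta}=\Sigma^{1/2}K(\theta)\Sigma^{1/2}$, where

$$K(\theta)=I-\Pi+\operatorname{Cov}_{P_\theta}Y,\qquad K(0)=I.$$

For $|\theta|\le1$, the density $dP_\theta/dP$ and each of its $\theta$-derivatives are uniformly bounded on $\mathcal X$. Hence so is each derivative of $K$, and Lemma 2.2(b) gives the first claim.

Dominated convergence shows that $Q_t(P)$ and $V_t(P_\theta)$ are continuous. The functions $g_t$ and $H_t$ are uniform limits of difference quotients of the latter, so they are continuous too.

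(b) For $t>0$, apply (2.4) to $x'D_ty=\frac12\partial_x\partial_{\Sigma y}L_{\Sigma+tI}(0)$. Also $D_0=\Sigma^+Q=\lim_{t\downarrow0}\Pi D_t$. This proves boundedness. With stars denoting values at $(0,P_*)$,

$$H_sD_t=(H_s-H_*\Sigma_*^+\Sigma)D_t+H_*\Sigma_*^+Q_t\longrightarrow H_*\Sigma_*^+Q_*=T(P_*).$$

(c) The function $f=(L_{sI}-L_{tI})(\Sigma^{1/2}\,\cdot)$ is nonnegative, with $\|f\|_1=V_s-V_t$ and $\|f\|_2\le C$. As in (a),

$$|g_s-g_t|\le C\|f\|_{16/15}\le C\|f\|_1^{7/8}\|f\|_2^{1/8}.$$

(d) Monotonicity of $F$ gives $A\le A_t$. Choose $P^\circ\in\mathcal P$ with covariance at least $cI$, where $c>0$. It suffices to treat $s=t/c\le1/2$. The covariance $S$ of $(1-s)P+sP^\circ$ is at least $(1-s)\Sigma+tI$. By (2.1),

$$F(\Sigma+tI)\le F\big(S/(1-s)\big)\le F(S)+Cs\le A+Cs.\qquad\square$$

The next lemma is a normal approximation that requires no lower bound on the covariance.

**Lemma 2.4.** Let $n\ge2$, and let $\xi_1,\dots,\xi_n$ be i.i.d. with mean $0$, covariance $\Xi$ and $|\xi_i|\le c$. Let $|b|\le c$, $\varepsilon=n^{-2/3}$ and $S=\Xi+\varepsilon I$. Then

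$$EL\Big(b+n^{-1/2}\sum_i\xi_i\Big)\le L_S(b)+Cn^{-1/2}|S^{-1/2}b|+Cn^{-2/3}\log n,$$

where $C$ depends only on $L,c,d$.

**Proof.** For $0\le k\le n$ put

$$s_k=b+n^{-1/2}\sum_{i\le k}\xi_i,\qquad S_k=(1-k/n)\Xi+\varepsilon I,\qquad\tau_k=1-k/n+\varepsilon .$$

Each moment of $s_k$ is uniformly bounded. Since $S_k\ge\tau_k\Xi/C$ and $S_k\ge\varepsilon I$,

$$E|S_k^{-1/2}\xi_1|^2\le C/\tau_k,\qquad E\big[(1+|\xi_1|)^{r+1}|S_k^{-1/2}\xi_1|^3\big]\le C\varepsilon^{-1/2}/\tau_k .$$

The same bounds hold for $\zeta\sim\mathcal N(0,\Xi)$, because $\tau_k\ge\varepsilon$.

Let $\mathcal K$ be the differential operator $E\,\partial_{\xi_1}^3$. By (2.4),

$$|\partial_{x_1}\cdots\partial_{x_j}\mathcal KL_{S_k}(z)|\le C_j\tau_k^{-1}(1+|z|)^r\prod_{i=1}^j|S_k^{-1/2}x_i|.\tag{2.7}$$

We have $L_{S_{k-1}}(x)=EL_{S_k}(x+n^{-1/2}\zeta)$, and $\zeta$ matches the first two moments of $\xi_k$. Taylor expansion about $s_{k-1}$, with a fourth-order remainder, gives

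$$EL_{S_k}(s_k)-EL_{S_{k-1}}(s_{k-1})=\tfrac16n^{-3/2}E\mathcal KL_{S_k}(s_{k-1})+O(n^{-2}\varepsilon^{-1/2}/\tau_k).\tag{2.8}$$

Put $a_k=E\mathcal KL_{S_k}(s_k)$. The same comparison, with a third-order remainder and (2.7), gives

$$a_k-a_{k-1}=O(n^{-3/2}\varepsilon^{-1/2}\tau_k^{-2}).$$

A second-order remainder gives $E\mathcal KL_{S_k}(s_{k-1})=a_k+O(n^{-1}\tau_k^{-2})$. Since $\sum_{j\le k}\tau_j^{-2}\le Cn/\tau_k$ and $\tau_k\ge\varepsilon\ge1/n$, it follows that

$$E\mathcal KL_{S_k}(s_{k-1})=a_0+O(n^{-1/2}\varepsilon^{-1/2}/\tau_k).$$

Summing (2.8) now yields

$$EL_{\varepsilon I}(s_n)=L_S(b)+\tfrac16n^{-1/2}a_0+O(n^{-1}\varepsilon^{-1/2}\log n).$$

The function $\mathcal KL_S$ is odd, so it vanishes at $0$, and (2.7) gives $|a_0|\le C|S^{-1/2}b|$. Finally, $L\le L_{\varepsilon I}$. □

Our estimator will have a bias of approximately $n^{-1/2}\Sigma Ng$ for a suitable matrix $N$. The next two lemmas choose $N$ so that the gap between $V(P)$ and $A$ pays for this bias.

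**Lemma 2.5.** Let $P_*\in\mathcal M$, and suppose that $|Q^{1/2}N_*H^{1/2}|^2<1/2$ at $P_*$. There are $\eta,C>0$ such that, for all $(t,P,N)$ near $(0,P_*,N_*)$ and with $\Delta=A_t-V_t(P)$,

$$|g_t|^2\le C\Delta,\qquad (Ng_t)'Q_t(Ng_t)\le(1-\eta)\Delta .$$

**Proof.** Put $H^\eta=H(P_*)+\eta I$. For small $\eta$, continuity gives $|Q_t^{1/2}N(H^\eta)^{1/2}|^2\le(1-\eta)/2$ near $(0,P_*,N_*)$. By Lemma 2.3(a), for $(t,P,\theta)$ near $(0,P_*,0)$,

$$A_t\ge V_t(P_\theta)\ge V_t(P)+g_t'\theta-\tfrac12\theta'H^\eta\theta .$$

Since $g(P_*)=0$, we may take $\theta=(H^\eta)^{-1}g_t$. This gives $\Delta\ge\frac12g_t'(H^\eta)^{-1}g_t$, which implies both claims. □

**Lemma 2.6.** For each $\delta>0$ there is a matrix $N(P)$, depending smoothly on finitely many moments of $P$, such that:

(i) if $P\in\mathcal M$, then $|Q^{1/2}NH^{1/2}|^2<1/2$ and $2\operatorname{tr}(TN)>B-\delta$;

(ii) if $P\notin\mathcal M$, then $L_\Sigma(\Sigma Ng)<A$.

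**Proof.** We first show that each $P_*$ has a neighbourhood on which a constant matrix works. If $P_*\notin\mathcal M$, take $N=0$ on the open set $\mathcal P\setminus\mathcal M$.

If $P_*\in\mathcal M$, evaluate all matrices at $P_*$. By polar decomposition there is an orthogonal $U$ with $\sqrt2\operatorname{tr}(H^{1/2}W^{1/2}U)=B(P_*)$. For $s>0$ put

$$N=2^{-1/2}\,\Sigma^+(W+sI)^{-1/2}U(H+sI)^{-1/2}.$$

Then $N'QN\le\frac12(H+sI)^{-1}$, and $2\operatorname{tr}(TN)\to B(P_*)$ as $s\downarrow0$. So for small $s$ the inequalities in (i) hold at $P_*$, and by continuity at nearby points of $\mathcal M$.

For nearby $P\notin\mathcal M$, put $\Delta=A-V(P)>0$. Formula (2.5) and Lemma 2.5 give

$$L_\Sigma(\Sigma Ng)=V(P)+(Ng)'Q(Ng)+O(|g|^4)\le A-\eta\Delta+O(\Delta^2)<A .$$

Moments generate the topology of the compact space $\mathcal P$. Hence there are finitely many smooth functions $\chi_j\ge0$ of finitely many moments, with $\sum\chi_j>0$ on $\mathcal P$, such that a constant matrix $N_j$ works wherever $\chi_j>0$. For each $P$ the requirement on $N$ defines a convex set, so $N=\sum\chi_jN_j/\sum\chi_j$ works everywhere. □

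We can now construct the estimator. Fix $\delta$ and $N$ as in Lemma 2.6, and put

$$h=n^{-3/10},\qquad\varepsilon=n^{-2/3},\qquad u(P)=N(P)g_h(P).$$

With $\hat P$ the empirical distribution, let

$$\hat\mu=\bar X+n^{-1/2}\,\Sigma_{\hat P}\,u(\hat P).\tag{2.9}$$

This is the average of the $X_i$ with weights $n^{-1}\{1+n^{-1/2}(X_i-\bar X)'u(\hat P)\}$. Since $u$ is uniformly bounded, $\hat\mu$ lies in the convex hull of $\mathcal X$ for all large $n$.

*Linearization.* The $j$th coordinate of $g_h$ is $\operatorname{tr}(\Gamma_h\kappa_j)$, where

$$\kappa_j=E_P[(X-\mu_P)_j(X-\mu_P)(X-\mu_P)'],\qquad -C\Sigma\le\kappa_j\le C\Sigma .$$

Differentiating $L_S$ with respect to $S$ in the direction $xx'$ amounts to applying $\frac12\partial_x^2$. By (2.4), the derivatives of $F$ of order $i\ge1$ at $\Sigma+hI$ are therefore $O(h^{1/2-i})$. One further derivative in the direction $\kappa_j$ costs only a constant factor, because $\kappa_j$ is a sum of $d$ terms $\pm xx'$ with $|(\Sigma+hI)^{-1/2}x|\le C$.

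Thus $u$ is a smooth function of a fixed finite vector $m(P)$ of raw moments. On the convex set $m(\mathcal P)$, its first derivatives are $O(h^{-1/2})$ and its second derivatives are $O(h^{-3/2})$. Consequently

$$u(\hat P)=u(P)+\frac1n\sum_i\varphi(X_i)+O\big(h^{-3/2}|m(\hat P)-m(P)|^2\big),$$

where $E_P\varphi=0$ and $|\varphi|\le Ch^{-1/2}$. Successive tilts add, so the Jacobian of $g_h(P_\theta)$ at $0$ is $-H_h$. The chain rule gives

$$E_P[\varphi(X)(X-\mu_P)']=\partial_\theta u(P_\theta)\big|_0=-NH_h+O(|g_h|).\tag{2.10}$$

From here on, $u,N,\Sigma$ and the related quantities are evaluated at the true $P$. Put $\xi_i=X_i-\mu_P+n^{-1/2}\Sigma\varphi(X_i)$. These vectors are centred and uniformly bounded, and

$$\sqrt n(\hat\mu-\mu_P)=\Sigma u+n^{-1/2}\sum_i\xi_i+\rho .$$

Each $L^s$ norm of $m(\hat P)-m(P)$, $s<\infty$, is $O(n^{-1/2})$. Hence each such norm of $\rho$ is $O(n^{-1/2}|u|+n^{-1}h^{-3/2})$, and $n^{-1}h^{-3/2}=n^{-11/20}$.

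With $Y$ as in the proof of Lemma 2.3, the covariance of $\xi_i$ is $\Xi=\Sigma^{1/2}K\Sigma^{1/2}$, where

$$K=I+n^{-1/2}\big\{\Sigma^{1/2}E(\varphi Y')+E(Y\varphi')\Sigma^{1/2}\big\}+O(n^{-7/10}).\tag{2.11}$$

In particular $|K-I|^2=O(n^{-7/10})$. So $\Xi\ge\Sigma/2$ for large $n$, and $|(\Xi+\varepsilon I)^{-1/2}\Sigma u|\le C|u|$. By (2.1) and Lemma 2.4, the risk $r_n(P)$ of (2.9) satisfies, uniformly in $P$,

$$r_n(P)\le L_{\Xi+\varepsilon I}(\Sigma u)+Cn^{-1/2}|u|+o(n^{-1/2}).\tag{2.12}$$

*The maximum risk.* We claim that

$$\limsup_n\sqrt n\Big(\sup_Pr_n(P)-A\Big)\le-B+\delta.\tag{2.13}$$

By compactness, it suffices to bound $\sqrt n(r_n(P)-A)$ along an arbitrary subsequence on which $P=P^{(n)}$ converges to some $P_*$. Stars again denote values at $P_*$.

If $P_*\notin\mathcal M$, the right side of (2.12) tends to $L_{\Sigma_*}(\Sigma_*N_*g_*)$, which is less than $A$ by Lemma 2.6(ii). Then $\sqrt n(r_n(P)-A)\to-\infty$.

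Suppose that $P_*\in\mathcal M$. Then $g_h$, $u$ and $\Delta=A_\varepsilon-V_\varepsilon(P)$ all tend to $0$. Apply (2.5) with $f=L_{\varepsilon I}(\Sigma^{1/2}\,\cdot)$ and $b=\Sigma^{1/2}u$. By (2.6), (2.11), (2.10) and Lemma 2.3(b),

$$\operatorname{tr}\{M(K-I)\}=2n^{-1/2}\operatorname{tr}\big\{D_\varepsilon E_P[\varphi(X)(X-\mu_P)']\big\}+O(n^{-7/10})=-2n^{-1/2}\operatorname{tr}(T_*N_*)+o(n^{-1/2}).$$

Therefore

$$r_n(P)\le A_\varepsilon-\Delta+u'Q_\varepsilon u+C|u|^4-2n^{-1/2}\operatorname{tr}(T_*N_*)+o(n^{-1/2}).\tag{2.14}$$

By Lemma 2.3(c),(d), and because $h^{7/8}=n^{-21/80}$,

$$|g_h-g_\varepsilon|\le C(\Delta+h)^{7/8}=o(\Delta^{1/2}+n^{-1/4}).$$

Lemma 2.5 with $t=\varepsilon$ then gives

$$u'Q_\varepsilon u+C|u|^4\le(1-\eta)\Delta+o(\Delta+n^{-1/2}).$$

Insert this in (2.14). Since $A_\varepsilon\le A+Cn^{-2/3}$ and $2\operatorname{tr}(T_*N_*)>B-\delta$, we obtain (2.13). As $\delta$ is arbitrary, (2.13) and Lemma 2.1 establish the main result.

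**Theorem 2.1.** Let $\mathcal X\subset\mathbb R^d$ be compact with at least two points, and let $L\ge0$ be even, convex and of polynomial growth. Then, as $n\to\infty$,

$$\inf_{\hat\mu}\sup_{P\in\mathcal P}E_PL\big(\sqrt n(\hat\mu-\mu_P)\big)=A-\frac B{\sqrt n}+o\Big(\frac1{\sqrt n}\Big),$$

where $A=\max_PEL(\Sigma_P^{1/2}Z)$ and $B$ is given by (2.2). The expansion is attained by the estimators (2.9) with $\delta$ decreasing to $0$ sufficiently slowly. It is unchanged if estimates must lie in the convex hull of $\mathcal X$.

For $L(x)=|x|^2$ we have $A=c_0$ and $W=\Pi$. Every $P\in\mathcal M$ is carried by the sphere $|x-\mu_P|^2=c_0$, so $V(P_\theta)=c_0-|\mu_{P_\theta}-\mu_P|^2$. Thus $H=2\Sigma^2$ and $B=2c_0$, in agreement with (1.2).

For this loss, the exact value (1.2) also holds in a larger model. Return to Dykstra's setting of Section 1. Before the $k$th observation, the actuary uses the past to announce a value $y_k$ in the closed convex hull of $\mathcal X$. Given the past, $X_k$ is then drawn from a distribution $P^{y_k}$ on $\mathcal X$. Nature chooses the measurable family $(P^y)$ and a target $\vartheta$, subject only to

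$$\langle\mu_{P^y}-\vartheta,\;y-\vartheta\rangle\le0\quad\text{for all }y.\tag{2.15}$$

This holds, for example, if $\vartheta$ is the fixed point of a nonincreasing mean response. The i.i.d. model is the case $P^y\equiv P$, $\vartheta=\mu_P$. Hence no procedure has maximum risk below (1.2).

Translate so that $\mu_{P_0}=0$. Put $b_k=k+\sqrt n$ and $U_k=X_1+\dots+X_k$, and announce $y_k=U_{k-1}/b_k$. This is a recursion of the type introduced by Robbins and Monro (1951). Expanding the squares gives

$$\|U_k-b_k\vartheta\|^2=\|U_{k-1}-b_{k-1}\vartheta\|^2+\|X_k\|^2-\|\vartheta\|^2+2b_k\langle X_k-\vartheta,y_k-\vartheta\rangle .$$

The last term has nonpositive expectation by (2.15), and $\|X_k\|^2\le c_0$. On summing over $k$, the initial value $b_0^2\|\vartheta\|^2$ cancels $-n\|\vartheta\|^2$. Thus $E\|U_n/b_n-\vartheta\|^2\le nc_0/b_n^2$, and we have the following.

**Theorem 2.2.** For every $n\ge1$, the minimax risk for estimating $\vartheta$ under (2.15) and squared error, over all announcement rules and estimators, is exactly $c_0/(1+\sqrt n)^2$. It is attained by (1.1) with the announcements $y_k=\mu_{P_0}+\sum_{i<k}(X_i-\mu_{P_0})/(k+\sqrt n)$.

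## 3. EXAMPLES

(1) Let $\mathcal X$ consist of the coordinate vectors of $\mathbb R^k$, with $k\ge2$ fixed, so that the mean is a multinomial probability vector $p$. Take $L(x)=\sum|x_i|$. With $a=\sqrt{2/\pi}$ and $f(t)=\sqrt{t(1-t)}$,

$$F(S)=a\sum_i\sqrt{S_{ii}},\qquad V(p)=a\sum_if(p_i),\qquad f''=-\frac1{4f^3}.$$

The only maximizer is the uniform distribution. There, with $\sigma=\sqrt{k-1}/k$ and $\Pi$ of rank $k-1$,

$$\Sigma=\frac\Pi k,\qquad W=\frac a{2\sigma}\Pi,\qquad H=\frac a{4\sigma^3k^2}\Pi .$$

Hence $A=a\sqrt{k-1}$ and $B=ak/2$, and Theorem 2.1 gives

$$\inf_{\hat p}\sup_pE\sum_i|\hat p_i-p_i|=\sqrt{\frac{2(k-1)}{\pi n}}-\frac k{\sqrt{2\pi}\,n}+o\Big(\frac1n\Big).$$

No rule $\gamma\bar X+\delta$, with $\gamma$ scalar and coordinates summing to one, attains the second term. Indeed, averaging $\delta$ over permutations does not increase the maximum risk, so we may take $\delta_i=(1-\gamma)/k$. The scaled risk at a vertex is then $2(1-1/k)\sqrt n\,|1-\gamma|$. If this is at most $A$, then

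$$\gamma\ge1-\frac{Ak}{2(k-1)\sqrt n}.$$

At the uniform distribution the scaled risk is $|\gamma|(A+O(n^{-1}))$. This follows from the classical expansion $E|\mathrm{Bin}(n,t)-nt|=\sqrt{2nt(1-t)/\pi}+O(n^{-1/2})$ for fixed $t\in(0,1)$; see Diaconis and Zabell (1991). So the maximum scaled risk of every such rule is at least $A-k/(\pi\sqrt n)-O(n^{-1})$. These rules obtain at most the fraction $\sqrt{2/\pi}$ of the optimal second-order gain.

(2) Suppose that $\mathcal X$ is symmetric about a point, which we take to be $0$. Let $L=\|\cdot\|^q$ for any norm on $\mathbb R^d$ and any $q\ge1$. We show that $B=qA$, so that

$$\inf_{\hat\mu}\sup_PE_P\|\hat\mu-\mu_P\|^q=\frac A{(1+\sqrt n)^q}\big(1+o(n^{-1/2})\big).$$

Thus on symmetric sets the form of (1.2) persists, to second order, for every norm.

For every distribution on $\mathcal X$, the matrix $EXX'$ is the covariance of its symmetrization, so $F(EXX')\le A$. Let $P\in\mathcal M$. If $\mu_P\ne0$, the even convex function $s\mapsto L_\Sigma(s\mu_P)$ is unbounded, which gives $F(\Sigma+\mu_P\mu_P')>A$. Hence $\mu_P=0$.

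Put $S_\theta=E_{P_\theta}XX'$. Since $\mu_{P_\theta}=\Sigma\theta+O(|\theta|^2)$ lies in $\mathcal E$,

$$A\ge F(S_\theta)=A-\tfrac12\theta'H\theta+\theta'\Sigma W\Sigma\theta+o(|\theta|^2).$$

So $H\ge2\Sigma W\Sigma$. Monotonicity of the matrix square root and Euler's identity for $F$ give

$$B(P)=\sqrt2\operatorname{tr}(W^{1/2}HW^{1/2})^{1/2}\ge2\operatorname{tr}(W\Sigma)=qA .$$

Now replace $P$ by its symmetrization, which is also in $\mathcal M$. Then $S_\theta-\Sigma=O(|\theta|^2)$. For small $\theta$, both $P_\theta$ and $2P-P_\theta$ are distributions, so $F(\Sigma\pm(S_\theta-\Sigma))\le A$. This forces $F(S_\theta)=A+O(|\theta|^4)$. Therefore $H=2\Sigma W\Sigma$ and $B(P)=qA$.

(3) Let claims take fixed values $t_1<\dots<t_k$, with $k\ge2$. We estimate their distribution function under integrated absolute error, which is the Wasserstein distance. Represent each claim by the indicators that it is at most $t_j$, $j<k$, and take $L(x)=\sum_j(t_{j+1}-t_j)|x_j|$.

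The only maximizer of $V$ gives mass $1/2$ to each of $t_1$ and $t_k$. Its covariance has rank one, and $A=(t_k-t_1)/\sqrt{2\pi}$. The number $B(P)$ depends only on $P$ and $L$, so Example (2), applied to this two-point support, gives $B=A$. The minimax risk is

$$\frac{t_k-t_1}{\sqrt{2\pi}}\Big(\frac1{\sqrt n}-\frac1n\Big)+o\Big(\frac1n\Big).$$

## 4. ACKNOWLEDGEMENT

Several ideas above are borrowed. Obtaining a second-order minimax term by balancing the spread of a prior against its information is due to Levit and Bickel; in their terms, $B(P)$ is the ground state energy of a harmonic oscillator. Taking the least favourable value of this trace over a possibly degenerate extremal set is analogous to the inequality of Melin (1971). Lemma 2.4 uses the replacement method of Lindeberg (1922).
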